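# Subgradient Method for Convex Feasibility on Riemannian Manifolds: Sharp Rates under Positive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bento and Melo proved that the cyclic subgradient method solves the convex feasibility problem on complete manifolds of nonnegative sectional curvature. We show that positive curvature makes the same method faster than the Euclidean worst case. Let $N(\varepsilon)$ count the iterations at which the visited constraint is violated by at least $\varepsilon$. The known general bound is of order $\varepsilon^{-2}$. If all sectional curvatures are positive at the feasible limit of the iterates, we prove that $N(\varepsilon)=O(\varepsilon^{-2}/\log(1/\varepsilon))$, with an explicit leading constant. If, in addition, the solution is not unique, then $N(\varepsilon)=O(\varepsilon^{-\alpha})$ for some $\alpha<2$. No Slater condition, error bound or smoothness is assumed. The leading constant in our uniform bound is optimal for this method when the number of constraints is unrestricted. The logarithmic rate is optimal among deterministic first-order methods when the dimension is unrestricted.

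**Key words:** Feasibility problem, Subgradient algorithm, Positive curvature, Iteration complexity.

## 1 Introduction

Let $f_1,\dots,f_m$ be convex functions on a complete noncompact Riemannian manifold $M$. The convex feasibility problem is:

$$\text{find a point of } C:=\{x\in M: f_i(x)\le 0,\ i=1,\dots,m\}.$$

We assume that $C\neq\emptyset$. The subgradient method visits one constraint at a time and, if that constraint is violated, takes a step of Polyak's type. For the Euclidean theory see [1, 2, 3]. The Riemannian version is due to Bento and Melo [4]. We allow any order of the constraints.

**Algorithm 1**

Step 1: Choose $x^0\in M$ and $\delta\in(0,1]$.

Step 2: Given $x^k$, choose $i_k\in\{1,\dots,m\}$ and put $e_k=\max\{f_{i_k}(x^k),0\}$. If $e_k=0$, set $x^{k+1}=x^k$. Otherwise choose $s^k\in\partial f_{i_k}(x^k)$ and $\delta_k\in[\delta,2-\delta]$, and set

$$x^{k+1}=\exp_{x^k}\Big(-\delta_k\frac{e_k}{\|s^k\|^2}\,s^k\Big).$$

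The order is *cyclic* if $i_k=(k \bmod m)+1$, and *greedy* if $i_k$ maximizes $f_i(x^k)$. Throughout,

$$\mu:=\delta(2-\delta),\qquad N(\varepsilon):=\#\{k: e_k\ge\varepsilon\}.$$

The main theorem of [4] says that the cyclic method converges to a point of $C$ when the sectional curvature $K$ is nonnegative. Wang, Li and Yao [5] extended the analysis to curvature bounded below. Wang, Li, Wang and Yao [6] obtained linear convergence under Slater's condition. See [7] for recent work with diminishing steps.

Without a regularity condition, the best estimate known to us for $K\ge0$ is

$$\sum_k e_k^2\le \frac{L^2D^2}{\mu},\qquad\text{hence}\qquad N(\varepsilon)\le\frac{L^2D^2}{\mu\varepsilon^2},\tag{1}$$

where $L$ is a Lipschitz constant and $D$ is the initial distance to a solution. Bento, Ferreira and Melo [8] proved it for one function and $\delta_k=1$, and their argument covers the general case. Bounds of the same order hold for curvature bounded below [9, 10]. In high dimension, no deterministic first-order method improves on the order $\varepsilon^{-2}$, either in Euclidean space [11] or in hyperbolic space [12, 13, 14].

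In this paper we show that Algorithm 1, unchanged, beats this order under positive curvature. Suppose that the iterates converge to $x^*\in C$, and that the least sectional curvature $\kappa$ at $x^*$ is positive. For the cyclic and greedy orders this is automatic when $K>0$ on $M$. Theorem 4.3 gives

$$\limsup_{\varepsilon\to0}\ \varepsilon^2\log(1/\varepsilon)\,N(\varepsilon)\le\frac{\pi^2L^2}{2\mu\kappa}.$$

For the greedy order with $\delta=1$, the bound $LD/\sqrt k$ on the least value of $\max_if_i$ over $k$ iterates thus becomes $(\pi+o(1))L/\sqrt{\kappa\,k\log k}$.

The gain is a power when the solution is not unique. If $K\ge0$, and $C$ contains a geodesic segment of length $\Lambda>0$ along which $K\ge\kappa>0$, then

$$\sum_k e_k^\alpha<\infty\qquad\text{whenever }\alpha\ge1\text{ and }\alpha>2-2\kappa\Lambda^2/\pi^2 .$$

Both estimates come from bounds that do not depend on $m$ or on the dimension (Theorems 4.1 and 4.2). These bounds are sharp in the worst case. For unrestricted $m$, the constant $\pi^2/2$ cannot be lowered for Algorithm 1. In unrestricted dimension, no deterministic first-order method improves the logarithmic factor or, when $\kappa\Lambda^2<\pi^2/2$, the threshold for $\alpha$.

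The key is Theorem 3.1. In positive curvature, a convex function that is nonpositive on a geodesic segment grows at most like a power $p>1$ of the distance from the midpoint. Its proof is a two-point maximum principle, a technique surveyed in [15], with the sine weight familiar from the Bonnet–Myers theorem. It is known that Polyak's step profits from Hölder smoothness when such smoothness is assumed [16, 17]. Here the curvature supplies the needed regularity.

Section 2 collects the geometric tools. Section 3 proves the growth estimate. Section 4 contains the convergence results, and Section 5 the lower bounds.

## 2 Preliminaries on Riemannian geometry

Throughout, $M$ is a connected, complete, noncompact Riemannian manifold of dimension $n\ge2$, with distance $d$ and curvature tensor $\mathcal R$. See [18] for background. We write $B(z,r)$ for the closed ball. The phrase "$K\ge\kappa$ on $U$" refers to all tangent planes at all points of $U$. A vector $v\in T_xM$ *points to* $z$ if $\exp_xv=z$ and $\|v\|=d(x,z)$.

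We use two standard facts.

**(F1)** A minimizing geodesic along which $K\ge\kappa>0$ has length at most $\pi/\sqrt\kappa$. A ray starts from every point of $M$, so $K\ge\kappa$ on $B(z,r)$ implies $r\le\pi/\sqrt\kappa$.

**(F2)** A continuous function on an interval is convex if, at every interior point, it is locally touched from below by a $C^2$ function whose second derivative at that point is nonnegative.

**Lemma 2.1.** *Let $\sigma:[0,1]\to M$ be a geodesic of length $y$, and let $V$ be a smooth vector field along $\sigma$. Then, as $h\to0$,*

$$d^2\big(\exp_{\sigma(0)} hV(0),\exp_{\sigma(1)} hV(1)\big)\le y^2+2h\int_0^1\langle V',\sigma'\rangle+h^2\int_0^1\big(\|V'\|^2-\langle \mathcal R(V,\sigma')\sigma',V\rangle\big)+O(|h|^3).$$

*Proof.* The left side is at most the energy of the curve $\lambda\mapsto\exp_{\sigma(\lambda)}hV(\lambda)$. The right side is the expansion of this energy given by the first and second variation formulas. There is no acceleration term, because the transversal curves are geodesics. □

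The next result is a local form of Toponogov's hinge inequality.

**Proposition 2.1.** *Let $v\in T_xM$ point to $z$, let $\xi\in T_xM$, and suppose that $K\ge0$ on $B(z,\|v\|+\|\xi\|)$. Then $d(\exp_x\xi,z)\le\|\xi-v\|$.*

*Proof.* Put $c(h)=\exp_xh\xi$ and $\psi(h)=d^2(z,c(h))-h^2\|\xi\|^2$. For $h_0\in[0,1]$, a minimizing geodesic $\sigma$ from $z$ to $c(h_0)$ lies in the given ball. Let $P$ be parallel along $\sigma$ with $P(1)=c'(h_0)$. Lemma 2.1 with $V(\lambda)=\lambda P(\lambda)$ gives

$$\psi(h_0+h)\le\psi(h_0)+bh+O(|h|^3)$$

for some $b\in\mathbb R$. By (F2), $\psi$ is concave on $[0,1]$. At $h_0=0$ we may take $\sigma'(1)=-v$, which gives $b=-2\langle v,\xi\rangle$. Hence $\psi(1)\le\|v\|^2-2\langle v,\xi\rangle$, as required. □

## 3 Convexity on positively curved manifolds

A function $f:M\to\mathbb R$ is *convex* if it is convex along every geodesic. Its subdifferential $\partial f(x)$ consists of the vectors $s\in T_xM$ such that

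$$f(\exp_x\xi)\ge f(x)+\langle s,\xi\rangle\qquad\text{for all }\xi\in T_xM.\tag{2}$$

Convex functions are locally Lipschitz and have nonempty subdifferentials [19]. If $f$ is $L$-Lipschitz near $x$, then (2) gives $\|s\|\le L$. Lipschitz constants are always taken positive.

**Theorem 3.1.** *Let $\gamma:[0,\Lambda]\to M$, $\Lambda>0$, be a unit-speed geodesic with midpoint $z$. Let $U$ be the set of points at distance at most $r>0$ from $\gamma$. Suppose that $K\ge\kappa>0$ on $U$, and that $f$ is convex, $L$-Lipschitz on $U$, and at most $A$ on $\gamma$. Let $q>0$, $p=1+q$ and $\tau=q/p$ satisfy*

$$\tau\le\kappa\Big(\frac{\Lambda^2}{\pi^2}-\tau^2r^2\Big).\tag{3}$$

*Then*

$$f(w)\le A+Lr^{-q}\,d(w,z)^p\qquad\text{for all }w\in B(z,r).$$

*Proof.* Put $\omega=\pi/\Lambda$ and $u(t)=\sin\omega t$. On the compact set

$$\Omega=\{(w,t)\in M\times[0,\Lambda]: d(w,\gamma(t))\le r\,u(t)\}$$

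define $G(w,t)=Lr^{-q}d(w,\gamma(t))^p\,u(t)^{-q}$, with $G=0$ when $t\in\{0,\Lambda\}$. Since $0\le G\le Lr\,u(t)$, the function $G$ is continuous. It suffices to prove that

$$H(w,t):=f(w)-A-G(w,t)\le0\quad\text{on }\Omega,$$

and then to take $t=\Lambda/2$.

Suppose that $H$ has a positive maximum at $(w,t)$, and put $y=d(w,\gamma(t))$. We have $f(w)\le A+Ly$. Moreover, $G(w,t)=Ly$ if $y=0$ or $y=r\,u(t)$. Therefore $0<y<r\,u(t)$, and $(w,t)$ is an interior point of $\Omega$.

Let $\sigma:[0,1]\to M$ be a minimizing geodesic from $\gamma(t)$ to $w$. It lies in $U$. Let $P$ be parallel along $\sigma$ with $P(0)=\gamma'(t)$, and let $\theta$ be the constant angle between $P$ and $\sigma'$. Put $b=u'(t)/u(t)$ and $G_0=G(w,t)>0$.

*First variation.* Lemma 2.1 with $V(\lambda)=(1-\lambda)P(\lambda)$ gives $d(w,\gamma(t+h))\le y-h\cos\theta+O(h^2)$. Thus

$$G(w,t+h)\le G_0\Big[1-h\Big(\frac{p\cos\theta}{y}+qb\Big)\Big]+O(h^2).$$

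Maximality requires $G(w,t+h)\ge G_0$ for small $h$ of both signs, so the coefficient of $h$ vanishes. Hence $|\cos\theta|=\tau y|b|<\tau r\omega$. By (3), $\kappa\omega^{-2}\sin^2\theta>\tau$, that is,

$$p\kappa\sin^2\theta>q\omega^2.\tag{4}$$

*Second variation.* Now take $V(\lambda)=P(\lambda)+\lambda b\,\sigma'(\lambda)$ and $c(h)=\exp_whV(1)$. Then $V'=b\sigma'$ and $\langle \mathcal R(V,\sigma')\sigma',V\rangle\ge\kappa y^2\sin^2\theta$. Lemma 2.1 yields

$$d(c(h),\gamma(t+h))\le y\Big(1+bh-\frac{\kappa\sin^2\theta}{2}h^2\Big)+O(|h|^3).$$

Also $u(t+h)=u(t)(1+bh-\omega^2h^2/2)+O(|h|^3)$. Since $p-q=1$,

$$G(c(h),t+h)\le G_0\Big[1+bh-\frac{p\kappa\sin^2\theta-q\omega^2}{2}h^2\Big]+O(|h|^3).$$

Convexity gives $f(c(h))+f(c(-h))\ge2f(w)$. Consequently,

$$H(c(h),t+h)+H(c(-h),t-h)\ge2H(w,t)+G_0(p\kappa\sin^2\theta-q\omega^2)h^2-O(|h|^3).$$

By (4), this contradicts maximality for small $h\ne0$. □

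In Euclidean space no such estimate holds, as the distance to a segment shows. We next turn the estimate into a bound on subgradients.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $f(x)\ge A$, let $v\in T_xM$ point to $z$, and suppose that $K\ge0$ on $B(z,2\|v\|+r)$. If $s\in\partial f(x)$, $\|s\|\le L$ and $a:=-\langle s,v\rangle>0$, then*

$$\|s\|\le pL\Big(\frac{a}{qrL}\Big)^{\tau}\le 2L\Big(\frac a{rL}\Big)^\tau.\tag{5}$$

*Proof.* For $0<y\le r$ put $w=\exp_x(v+ys/\|s\|)$. Proposition 2.1 gives $d(w,z)\le y$. By (2) and Theorem 3.1,

$$f(x)-a+y\|s\|\le f(w)\le f(x)+Lr^{-q}y^p.$$

Thus $\|s\|\le a/y+L(y/r)^q$. This also holds for $y>r$, because $\|s\|\le L$. The choice $y=a/(\tau\|s\|)$ gives

$$\|s\|^p\le pL\big(a/(\tau r)\big)^q=p^pL\big(a/(qr)\big)^q,$$

which is the first inequality. The second follows from $pq^{-\tau}=\tau^{-\tau}(1-\tau)^{-(1-\tau)}\le2$. □

## 4 Algorithm 1: basic properties and convergence results

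If $e_k>0$, then $s^k\ne0$, because $C\ne\emptyset$. So Algorithm 1 is well defined. Unless stated otherwise, the order of the constraints is arbitrary. We begin with the Fejér inequality of [4], keeping the inner product that is estimated away there.

**Lemma 4.1.** *Suppose that $e_k>0$, $f_{i_k}(z)\le0$, and $K\ge0$ on $B(z,3d(x^k,z))$. Let $v^k\in T_{x^k}M$ point to $z$, and put $a_k=-\langle s^k,v^k\rangle$. Then $a_k\ge e_k$ and*

$$d^2(x^{k+1},z)\le d^2(x^k,z)-\mu\,\frac{e_ka_k}{\|s^k\|^2}.\tag{6}$$

*Proof.* Inequality (2) gives $a_k\ge e_k$. The step length is therefore at most $2a_k/\|s^k\|\le2\|v^k\|$, and Proposition 2.1 applies:

$$d^2(x^{k+1},z)\le d^2(x^k,z)+\frac{\delta_k^2e_k^2-2\delta_ke_ka_k}{\|s^k\|^2}.$$

Now use $e_k\le a_k$ and $\delta_k(2-\delta_k)\ge\mu$. □

**Theorem 4.1.** *Let $z\in C$, $D>0$ and $d(x^0,z)\le D$. Suppose that, on $B(z,3D)$, we have $K\ge\kappa>0$ and every $f_i$ is $L$-Lipschitz. For $0<\varepsilon<L/\sqrt\kappa$ put $\ell=\log\big(L/(\varepsilon\sqrt\kappa)\big)$. Then*

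$$N(\varepsilon)\le\Gamma(\ell)\,\frac{L^2}{\mu\,\kappa\,\varepsilon^2\,\ell},\tag{7}$$

*where $\Gamma$ is a universal function with $\Gamma\le13$ and $\Gamma(\ell)\to\pi^2/2$ as $\ell\to\infty$.*

*Proof.* Put $\rho_k=d(x^k,z)$ and $q_k=\kappa\rho_k^2/\pi^2$. By Lemma 4.1 and induction, $\rho_k$ is nonincreasing. Hence $\|s^k\|\le L$, and (F1) gives $q_k\le1/9$.

Fix $k$ with $e_k\ge\varepsilon$. We apply Section 3 to $f_{i_k}$ and the geodesic from $x^k$ to $z$ determined by $v^k$, with

$$\Lambda=\rho_k,\qquad A=e_k,\qquad q=q_k,\qquad r=\rho_k/\pi=\sqrt{q/\kappa}.$$

By convexity, $f_{i_k}\le A$ on this geodesic. Condition (3) holds, since its right side is $q(1-\tau^2)\ge q(1-\tau)=\tau$. The vector $v^k/2$ points to the midpoint. Both $U$ and the ball required in Corollary 3.1 lie in $B(z,2\rho_k)$. So (5), with $a=a_k/2$, gives

$$\frac{a_k}{\|s^k\|^2}\ge\frac{a_k}{p^2L^2}\Big(\frac{2q^{3/2}L}{a_k\sqrt\kappa}\Big)^{2\tau}\ge\frac{\varepsilon}{p^2L^2}\,(4q^3)^{\tau}\exp(2\tau\ell).$$

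The second inequality uses $a_k\ge\varepsilon$ and $2\tau\le1$.

Define $\chi(q)=(1+q)^{-2}(4q^3)^q$. On $(0,1/9]$ this function decreases, because $\log(4q^3)+3<0$. Also $\chi(0^+)=1$ and $\chi(1/9)>0.45$. Since $(4q^3)^\tau\ge(4q^3)^q$, inequality (6) yields

$$q_k-q_{k+1}\ge E\,\chi(q_k)\exp\Big(\frac{2\ell q_k}{1+q_k}\Big),\qquad E:=\frac{\mu\kappa\varepsilon^2}{\pi^2L^2}.\tag{8}$$

Fix $\bar q\in(0,1/9]$. If $q_k\le\bar q$, then (8) implies

$$\int_{q_{k+1}}^{q_k}\exp\Big(-\frac{2\ell t}{1+\bar q}\Big)\,dt\ge E\chi(\bar q).$$

The intervals $(q_{k+1},q_k)$ are disjoint. Hence the number of indices with $e_k\ge\varepsilon$ and $q_k\le\bar q$ is at most

$$\frac{1+\bar q}{2\ell E\chi(\bar q)}.\tag{9}$$

For $\bar q=1/9$ this counts all indices with $e_k\ge\varepsilon$, and gives (7) with the constant $\pi^2(10/9)/0.9<13$.

For $\ell\ge81$, take instead $\bar q=\ell^{-1/2}$. Then (9) equals $(1+o(1))/(2\ell E)$. By (8), each index with $e_k\ge\varepsilon$ and $q_k>\bar q$ decreases $q_k$ by at least $0.45E\exp(1.8\sqrt\ell)$. There are at most $E^{-1}\exp(-1.8\sqrt\ell)$ such indices. Adding the two counts gives (7) with the constant $\pi^2/2+o(1)$, where the error depends only on $\ell$. □

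**Theorem 4.2.** *Suppose that $C$ contains a geodesic segment of length $\Lambda>0$ with midpoint $z$, and let $d(x^0,z)\le D$. Let $U$ be the set of points at distance at most $r>0$ from the segment. Assume that $K\ge\kappa>0$ on $U$, that $K\ge0$ on $B(z,3D+r)$, and that every $f_i$ is $L$-Lipschitz on both sets. If $\alpha\in[1,2)$ and $\tau=1-\alpha/2$ satisfies (3), then*

$$\sum_ke_k^\alpha\le\frac{4L^\alpha D^2}{\mu\,r^{2-\alpha}},\qquad\text{hence}\qquad N(\varepsilon)\le\frac{4L^\alpha D^2}{\mu\,r^{2-\alpha}\,\varepsilon^{\alpha}}.$$

*In particular, if $K\ge0$ on $M$ and $K\ge\kappa>0$ on the segment, then $\sum_ke_k^\alpha<\infty$ for every $\alpha\ge1$ with $\alpha>2-2\kappa\Lambda^2/\pi^2$.*

*Proof.* By Lemma 4.1 the iterates stay in $B(z,D)$, so $\|s^k\|\le L$. If $e_k>0$, Corollary 3.1 with $A=0$ and $p=2/\alpha$ gives

$$\|s^k\|^2\le4L^\alpha r^{\alpha-2}a_k^{2-\alpha}.$$

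Since $a_k\ge e_k$ and $\alpha\ge1$, inequality (6) becomes

$$d^2(x^k,z)-d^2(x^{k+1},z)\ge\frac{\mu r^{2-\alpha}}{4L^\alpha}\,e_k^\alpha .$$

Summing over $k$ proves the estimate.

For the last assertion it suffices to treat $\alpha<2$. Then $0<\tau<\kappa\Lambda^2/\pi^2$. After decreasing $\kappa$ slightly, both (3) and the curvature bound on $U$ hold for small $r$. □

We now state the main result. Part (i) is the theorem of [4], extended to more general orders by a standard argument (compare [3]). Parts (ii) and (iii) are the improvement.

**Theorem 4.3.**

*(i) Suppose that $K\ge0$ on $M$, and that the order is greedy or visits every index infinitely often. Then $\{x^k\}$ converges to a point $x^*\in C$.*

*(ii) Suppose that $\{x^k\}$ converges to $x^*\in C$, and that the least sectional curvature $\kappa$ at $x^*$ is positive. No curvature assumption is made elsewhere. If every $f_i$ is $L$-Lipschitz near $x^*$, then*

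$$\limsup_{\varepsilon\to0}\ \varepsilon^2\log(1/\varepsilon)\,N(\varepsilon)\le\frac{\pi^2L^2}{2\mu\kappa}.$$

*For the greedy order it follows that*

$$\limsup_{k\to\infty}\ \sqrt{k\log k}\ \min_{j<k}\max_if_i(x^j)\le\frac{\pi L}{\sqrt{\mu\kappa}}.$$

*(iii) If, in (ii), $C\ne\{x^*\}$, then $\sum_ke_k^\alpha<\infty$ for some $\alpha<2$.*

*Proof.* (i) By (6), $d(x^k,z)$ is nonincreasing for every $z\in C$. So the iterates and the subgradients are bounded, and (6) gives $e_k\to0$. It suffices to show that an accumulation point $\bar x$ belongs to $C$. For the greedy order this follows from $e_k\to0$.

Otherwise, suppose that $J=\{i:f_i(\bar x)>0\}$ is nonempty. Choose $c>0$ and a ball $B$ centered at $\bar x$ on which $f_i\ge c$ for all $i\in J$. Choose $k_0$ with $x^{k_0}\in B$ and $e_k<c$ for all $k\ge k_0$. If $k\ge k_0$ and $x^k\in B$, then $i_k\notin J$, and Lemma 4.1 with $z=\bar x$ gives $x^{k+1}\in B$. So no index in $J$ is visited after $k_0$, a contradiction.

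(ii) Let $0<\kappa'<\kappa$. For small $D$, the curvature and Lipschitz assumptions of Theorem 4.1 hold on $B(x^*,3D)$ with $\kappa'$. Apply that theorem to a tail of the sequence starting in $B(x^*,D)$. The finitely many omitted indices do not affect the upper limit. Then let $\kappa'\to\kappa$.

For the second claim, take $A>\pi L/\sqrt{\mu\kappa}$. The first claim gives $N(A/\sqrt{k\log k})<k$ for large $k$. Hence some $j<k$ has $e_j<A/\sqrt{k\log k}$.

(iii) A geodesic from $x^*$ to another point of $C$ lies in $C$. Take an initial piece of small length $\Lambda$, and put $D=r=\Lambda$. The curvature assumptions of Theorem 4.2 then hold with $\kappa/2$, and (3) holds for small $\tau>0$. Apply that theorem to a tail starting in $B(x^*,\Lambda/2)$. □

For the cyclic order, $e_k$ measures only the visited constraint. The next corollary gives guarantees for all constraints at once. It also covers Algorithm 2 of [4]. That algorithm assumes $f_i(\hat x)\le f_i^*<0$ for all $i$, and uses $f_{i_k}(x^k)-f^*_{i_k}$ in place of $e_k$ whenever $f_{i_k}(x^k)>0$.

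**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\bar N$ be the right side of (7).*

*(a) The greedy method has $\max_if_i(x^k)<\varepsilon$ for some $k\le\bar N$.*

*(b) The cyclic method that skips constraints with $f_i(x^k)<\varepsilon$ reaches a point with $\max_if_i<\varepsilon$ after at most $\bar N$ moves and $m(\bar N+1)$ function evaluations.*

*(c) If $z=\hat x$ and $\varepsilon=\min_i|f_i^*|$, then Algorithm 2 of [4] reaches $C$ after at most $\bar N$ moves.*

*Proof.* Until the stated goal is reached, each move is an iteration of Algorithm 1 with $e_k\ge\varepsilon$, for a suitable order. In (c) this holds for the functions $f_i-f_i^*$. In (b), the next move is found within $m$ evaluations, or else these evaluations confirm the goal. □

## 5 Lower bounds and sharpness results

Let $M_n$ be $\mathbb R^n$ with the rotationally symmetric metric $dt^2+\varphi(t)^2g_{S^{n-1}}$. Here $\varphi$ is smooth, $\varphi=\sin$ on $[0,3/2]$, and $\varphi'>0>\varphi''$ on $(0,\infty)$. This manifold is complete and has $K>0$. The distance $d_o$ from the origin $o$ is convex, because $\varphi'>0$.

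We identify $B(o,3/2)$ with a cap of the unit sphere in $\mathbb R^{n+1}$, with coordinates $y_0,\dots,y_n$ and $o=(1,0,\dots,0)$. On the cap $K=1$, and each linear form $l$ has $\operatorname{Hess}l=-l\,\mathrm{Id}$. Other values of $\kappa$ and $L$ are obtained by scaling.

We will glue convex functions as follows. Let $g$ be convex on an open set containing a closed ball $B$. Let $\Phi$ be convex near $B$, with $\Phi<g$ on $\partial B$. The function equal to $\max\{\Phi,g\}$ on $B$ and to $g$ elsewhere is convex, since it equals $g$ near $\partial B$. It inherits any common local Lipschitz bound of $\Phi|_B$ and $g$.

**Lemma 5.1.** *Let $\omega>1$, and let $B(c,\pi/(2\omega))$ lie in the cap. Put*

$$u=\cos(\omega\, d(c,\cdot)),\qquad p=(1-\omega^{-2})^{-1},\qquad q=p-1.$$

*Let $F$ be the maximum of $0$ and finitely many linear forms on $\mathbb R^{n+1}$, each of norm at most $L_F$. Then $\Phi=F^pu^{-q}$ is convex in the interior of that ball. At a point where $F/u=\lambda$, its local Lipschitz constant is at most $\lambda^q(pL_F+q\omega\lambda)$.*

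*Proof.* At distance $t>0$ from $c$, the eigenvalues of $\operatorname{Hess}u$ are $-\omega^2u$ and $-\omega\sin(\omega t)\cot t$. Since $\tan\omega t\ge\omega\tan t$, we have $\operatorname{Hess}u\le-\omega^2u\,\mathrm{Id}$. This extends to $c$ by continuity.

Fix $w$ and put $\lambda=F(w)/u(w)$. Take a linear form $l\le F$ with $l(w)=F(w)$. The tangent line inequality for $t\mapsto t^p$ gives

$$\Phi\ge p\lambda^ql-q\lambda^pu,$$

with equality at $w$. At $w$, the Hessian of the right side is at least $\lambda^pu(w)(q\omega^2-p)\,\mathrm{Id}=0$. So (F2) gives convexity. The Lipschitz bound follows from the chain rule. □

**Theorem 5.1.** *Let $n\ge2$, $\delta\in(0,1]$ and $\Gamma_0<\pi^2/2$. For every sufficiently small $\varepsilon$ there are an integer $m$, a point $x^0\in B(o,1/2)$, and $1$-Lipschitz convex functions $f_1,\dots,f_m$ on $M_n$ vanishing at $o$, for which the cyclic Algorithm 1 with $\delta_k=\delta$ has*

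$$N(\varepsilon)\ge\frac{\Gamma_0}{\mu\,\varepsilon^2\log(1/\varepsilon)}.$$

*Thus the limit $\pi^2/2$ in Theorem 4.1 cannot be lowered.*

*Proof.* Fix $\eta\in(0,1/6)$ and put $\ell=\log(1/\varepsilon)$. Consider a point $x$ whose distance $\rho=d_o(x)$ satisfies $\eta\le\ell\rho^2\le1/\eta$. All estimates below hold as $\varepsilon\to0$, uniformly in such $x$.

*A constraint with value $\varepsilon$ at $x$.* Let $S$ be the segment from $o$ to $x$, let $c$ be its midpoint, and put $\omega=\pi/((1+2\eta)\rho)$. With $u,p,q$ as in Lemma 5.1, we have $q=O(\rho^2)$. On $B=B(c,(1+\eta)\rho/2)$, the function $u$ is bounded below by a positive constant depending only on $\eta$. Put

$$\beta=(\varepsilon\,u(x)^q)^{1/p}=(1+o(1))\,\varepsilon\exp(\ell/\omega^2)=O(\varepsilon).$$

Since $n\ge2$ and $\beta<\sin\rho$, there is a unit vector $\nu\in\mathbb R^{n+1}$ with $\langle\nu,o\rangle=0$ and $\langle\nu,x\rangle=\beta$. Let $F=\max\{\langle\nu,\cdot\rangle,0\}$ and $\Phi=F^pu^{-q}$. Then $\Phi(o)=0$ and $\Phi(x)=\varepsilon$. On $B$ we have $F/u=O(\rho)$. Hence $\Phi\le F$ there, and $\Phi$ is $(1+o(1))$-Lipschitz.

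We extend $\Phi$ in two stages. Let $G$ be the Euclidean distance to the convex cone generated by $o$ and $x$. It is sublinear and $1$-Lipschitz, and $G=\sin d(\cdot,S)$ on the cap. Since $F\le\beta$ on $S$, projection onto the cone gives $F\le G+\beta$ on the cap. Put $R=3\rho/\eta$ and

$$g=(1+\eta)G+4R(1-y_0)-3R^3\qquad\text{on }\{d_o<2R\}.$$

At each point $G$ is touched from below by a linear form, and $4Ry_0\ge(1+\eta)G$. So $g$ is convex by (F2). It is $(1+2\eta)$-Lipschitz, and negative on $S$. On $\partial B$ we have $G\ge\eta\rho/4$, whence

$$g-\Phi\ge\eta G-3R^3-\beta>0.$$

Glue $\Phi$ to $g$. The result vanishes at $o$, so on $\partial B(o,R)$ it is at most $(1+2\eta)R<(1+3\eta)(R-2\rho)$. Glue it in turn to $(1+3\eta)(d_o-2\rho)$. We obtain a $(1+3\eta)$-Lipschitz convex function $f_x$ on $M_n$, with $f_x(o)=0$ and $f_x=\Phi$ near $x$.

*One step.* The only subgradient of $f_x$ at $x$ is

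$$s=\varepsilon\Big(\frac{p}{\beta}\operatorname{grad}F-\frac q{u}\operatorname{grad}u\Big),\qquad\text{so}\qquad\|s\|=(1+o(1))\frac\varepsilon\beta.$$

Let $v\in T_xM_n$ point to $o$. Along $S$ we have $F=\beta\sin d_o/\sin\rho$, and therefore

$$a:=-\langle s,v\rangle=\rho\varepsilon\big(p\cot\rho+q\omega\tan(\omega\rho/2)\big)=(1+o(1))\varepsilon .$$

The step has length $t=(1+o(1))\delta\beta$. By the spherical law of cosines, the new distance $\rho_+$ from $o$ satisfies

$$\cos\rho_+-\cos\rho=(\cos t-1)\cos\rho+\frac{a}{\rho\|s\|}\sin\rho\,\sin t=(1+o(1))\frac{\mu\beta^2}2 .$$

With $b=2(1+2\eta)^2/\pi^2$, this gives

$$\rho^2-\rho_+^2=(1+o(1))\,\mu\varepsilon^2\exp(b\ell\rho^2).\tag{10}$$

*Counting the steps.* Write $\xi_k=\ell\,d_o(x^k)^2$, and start with $\xi_0=1/\eta$. While $\xi_k\ge\eta$, let $f_{k+1}=f_{x^k}$ and take the step just described. Let $m$ be the first index with $\xi_m<\eta$. These steps form the first cycle of Algorithm 1, and each has $e_k=\varepsilon$. By (10), the differences $\xi_k-\xi_{k+1}$ tend to zero uniformly, and

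$$\int_{\xi_{k+1}}^{\xi_k}\exp(-b\xi)\,d\xi=(1+o(1))\,\mu\varepsilon^2\ell.$$

Therefore

$$m\ge\frac{1-o(1)}{\mu\varepsilon^2\ell}\int_\eta^{1/\eta}\exp(-b\xi)\,d\xi .$$

The last integral tends to $\pi^2/2$ as $\eta\to0$. Dividing the functions by $1+3\eta$ makes them $1$-Lipschitz, leaves the iterates unchanged, and replaces $\varepsilon$ by $\varepsilon/(1+3\eta)$. A sufficiently small $\eta$ gives the theorem. □

A *deterministic local method* starts from a fixed $x^0$ and chooses each $x^k$ from the germs of $f$ at $x^0,\dots,x^{k-1}$. This includes every deterministic first-order method supplied with values and least-norm subgradients. The next proof transfers the resisting oracle of Nemirovski and Yudin [11] to $M_n$ by means of Lemma 5.1.

**Theorem 5.2.** *For each $\vartheta\in(0,1)$ there is $c_\vartheta>0$ with the following property. Let $0<R\le\pi/\sqrt8$, $p=(1-4R^2/\pi^2)^{-1}$ and $n>T\ge1$. For every deterministic local method there is a $1$-Lipschitz convex function $f$ on $M_n$ such that*

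$$f(x^k)\ge c_\vartheta\,(R/\sqrt T)^p,\qquad k=0,\dots,T-1.$$

*Moreover, $f$ vanishes on a geodesic segment of length $2\vartheta R$ in $B(o,R)$, whose midpoint lies in $B(o,R/3)$.*

*Proof.* Put $\eta=(1-\vartheta)/3$, $\beta=\eta R/\sqrt T$ and $\beta_j=\beta(1-j/(2T))$. We will choose distinct indices $n_1,\dots,n_T\in\{1,\dots,T\}$ and signs $\sigma_1,\dots,\sigma_T$. Define

$$F_k(y)=\max\Big\{0,\ \max_{1\le j\le k}(\sigma_jy_{n_j}+\beta_jy_0)\Big\}.$$

Apply Lemma 5.1 with $c=o$ and $\omega=\pi/(2R)$, so that $q\le1$. On $B=B(o,(1-\eta)R)$ we have $F_k\le2R$ and $u\ge u_0:=\sin(\pi\eta/2)$. Hence, on $B$, the function $F_k^pu^{-q}$ is at most $6R/u_0$ and has Lipschitz constant at most $(3/u_0)(4+\pi/u_0)$.

Choose $A$, depending only on $\vartheta$, larger than this Lipschitz bound and than $6/(\eta u_0)$. Glue $A^{-1}F_k^pu^{-q}$ on $B$ to $d_o-(1-2\eta)R$. The resulting function $f^{(k)}$ is convex and $1$-Lipschitz on $M_n$.

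For $k=1,\dots,T$, suppose that the method has produced $y=x^{k-1}$. If $y\in B$, let $n_k$ maximize $|y_i|$ among the unused indices, and choose $\sigma_k$ with $\sigma_ky_{n_k}=|y_{n_k}|$. If $y\notin B$, choose any unused index and any sign. Answer with the germ of $f^{(k)}$.

If $y\in B$, every later linear form is strictly smaller at $y$ than the $k$-th. Outside $B$, all the functions $f^{(j)}$ coincide. So $f:=f^{(T)}$ agrees with $f^{(k)}$ near $x^{k-1}$, and the method applied to $f$ generates exactly these points.

If $y=x^{k-1}\in B$, then $y_0\ge\cos R>2/5$. Thus $F_T(y)\ge\beta/5$ and $f(y)\ge A^{-1}(\beta/5)^p$. If $y\notin B$, then $f(y)\ge\eta R$. In both cases the lower bound holds with $c_\vartheta=\eta^2/(25A)$.

Finally, let $z$ be the point of the cap with $z_{n_j}=-\sigma_j\beta z_0$ for all $j$, and $z_i=0$ for $i>T$. Then $d_o(z)\le\beta\sqrt T=\eta R$. On the segment

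$$t\mapsto(\cos t)\,z+(\sin t)\,(0,\dots,0,1),\qquad|t|\le\vartheta R,$$

we have $F_T=0$ and $d_o\le(1-2\eta)R$. Hence $f=0$ there. □

**Corollary 5.1.** *Among deterministic local methods, and for bounds independent of the dimension, the following hold even for $m=1$.*

*(a) The order $\varepsilon^{-2}/\log(1/\varepsilon)$ is optimal for finding a point with $f<\varepsilon$ under the assumptions of Theorem 4.1.*

*(b) If $\kappa\Lambda^2<\pi^2/2$, no bound of order $\varepsilon^{-\alpha}$ with $\alpha<2-2\kappa\Lambda^2/\pi^2$ holds for that task under the geometric and Lipschitz assumptions of Theorem 4.2, with $r\le1/(4\sqrt\kappa)$.*

*Proof.* Scale so that $\kappa=L=1$, and take $o$ as the initial point.

(a) For $T\ge3$ take $\vartheta=1/2$ and $R=(\log T)^{-1/2}$. Then $p-1\le8R^2/\pi^2\le1/\log T$ and $R/\sqrt T\ge1/T$. Theorem 5.2 gives

$$f(x^k)\ge\frac{c_{1/2}\exp(-1)}{\sqrt{T\log T}},\qquad k<T.$$

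These problems satisfy the assumptions of Theorem 4.1 with $D=1/3$.

(b) Choose $R\in(\Lambda/2,\pi/\sqrt8]$ with $2/p=2-8R^2/\pi^2>\alpha$, and put $\vartheta=\Lambda/(2R)$. By Theorem 5.2, at least a constant times $\varepsilon^{-2/p}$ queries are needed. The feasible set contains a segment of length $\Lambda$ whose midpoint lies in $B(o,1)$ and whose $1/4$-neighborhood lies in the cap. □
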